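# Elementary Duality for Deepest Benders Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benders Decomposition (BD) usually has many cuts to choose from at each iteration. Hosseini and Turner proposed choosing the cut farthest from the incumbent point. Their main theorem states that finding this cut under an $\ell_p$ normalization is dual to projecting the incumbent point onto the epigraph in the $\ell_q$-norm. In this paper, we prove their theorem from first principles, using one short induction on the number of constraints whose inductive step is the triangle inequality. The induction produces the multipliers of a deepest cut directly, for all $1\le p\le\infty$ at once, and also shows that the projection exists. It uses no separation theorem, Farkas lemma, duality theorem, constraint qualification or derivative.

## 1. Introduction

The decomposition method of Benders (1962) solves a Mixed-Integer Linear Programming (MILP) problem by alternating between a master problem, which proposes values for the integer variables, and a Linear Programming (LP) subproblem, which answers with a cut. The answer is rarely unique, and much work has gone into choosing it well. Magnanti and Wong (1981) selected Pareto-optimal cuts. Fischetti et al. (2010) placed optimality and feasibility cuts in a single cone of certificates. Conforti and Wolsey (2019) and Brandenberg and Stursberg (2021) studied selection rules that yield facets. Hosseini and Turner (2021) selected the *deepest* cut, and proved in their Theorem 1 that its depth is the distance from the incumbent point to the epigraph of the value function. Their structural results on deepest cuts and their Guided Projections Algorithm rest on this theorem.

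Dualities of this kind have a long history. The minimum norm duality theorem (see Luenberger 1969) equates the distance from a point to a convex set with the largest distance to a separating hyperplane. Versions for cutting planes appear in Boyd (1995) and Cadoux (2010). More recently, Fang et al. (2025) gave a version for gauges, and Füllner et al. (2026) studied deep Lagrangian cuts. In BD, however, a hyperplane is not enough, because the cut must be expressed through multipliers of the subproblem. The simplest earlier route we know therefore has two stages: a separation theorem produces the hyperplane, and the Farkas lemma or LP duality converts it into multipliers.

Our proof differs from this route in that it (i) constructs the multipliers directly, with no intermediate hyperplane, (ii) handles the norm and the linear constraints in the same induction, and (iii) invokes no duality result. It joins two known ideas: the induction on constraints in the proof of the Farkas lemma by Bartl (2008, 2012), and the one-dimensional extension step of the Hahn–Banach theorem, which goes back to Helly (1912).

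Section 1.1 fixes the setting. In Section 2, we define deepest cuts, state the result proved by induction, and derive the duality theorem. Section 3 compares the proof with earlier ones, and Section 4 concludes. All proofs are in Appendix A.

### 1.1. Benders Decomposition in Epigraph Form

Consider the MILP problem

$$[\text{OP}]\quad \min\{c^\top x+f^\top y:\ Ax+By\ge b,\ x\ge 0,\ y\in Y\},$$

where $c\in\mathbb R^{n'}$, $f\in\mathbb R^n$, $b\in\mathbb R^m$ and $Y\subset\mathbb Z^n$. The master variables are $z=(y,\eta)$, where $\eta$ bounds the objective from above. With

$$M=\begin{pmatrix}A\\-c^\top\end{pmatrix},\qquad N=\begin{pmatrix}B&0\\-f^\top&1\end{pmatrix},\qquad r=\begin{pmatrix}b\\0\end{pmatrix},$$

the constraints $Ax+By\ge b$ and $\eta\ge c^\top x+f^\top y$ read $Mx+Nz\ge r$. The *epigraph* and the *cone of certificates* are

$$\mathcal E=\{z\in\mathbb R^{n+1}:\ Mx+Nz\ge r\text{ for some }x\ge0\},\qquad \Pi=\{\lambda=(\pi,\pi_0)\ge 0:\ M^\top\lambda\le0\}.$$

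The set $\mathcal E$ is convex, and it is nonempty whenever OP is feasible. Each $\lambda\in\Pi$ gives a *Benders cut* $\lambda^\top(r-Nz)\le0$. This cut holds on $\mathcal E$, because $\lambda^\top(r-Nz)\le\lambda^\top Mx\le0$ for the corresponding $x$.

## 2. Deepest Benders Cuts

Fix an incumbent point $\hat z=(\hat y,\hat\eta)$ and exponents $1\le p,q\le\infty$ with $\frac1p+\frac1q=1$. We use two basic facts about norms. The first is Hölder's inequality with its equality case, $\|a\|_p=\max\{a^\top w:\|w\|_q\le1\}$. The second is that a nonempty closed subset of $\mathbb R^{n+1}$ contains a point nearest to $\hat z$.

### 2.1. $\ell_p$-norm Separation Problems

Let $s=r-N\hat z$. The violation of a cut at $\hat z$ and its coefficient vector are

$$\lambda^\top s=\pi^\top(b-B\hat y)+\pi_0(f^\top\hat y-\hat\eta),\qquad N^\top\lambda=(B^\top\pi-\pi_0f,\ \pi_0).$$

The *depth* of the cut is its violation divided by $\|N^\top\lambda\|_p$. Hosseini and Turner pose the search for a deepest cut both as a separation subproblem (SSP) and as a normalized separation problem (NSP):

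$$[\text{SSP}]\quad\max\left\{\frac{\lambda^\top s}{\|N^\top\lambda\|_p}:\ \lambda\in\Pi,\ N^\top\lambda\ne0\right\},$$

$$[\text{NSP}]\quad\max\left\{\lambda^\top s:\ \lambda\in\Pi,\ \|N^\top\lambda\|_p\le1\right\}.$$

We treat both forms and do not assume that they are equivalent.

### 2.2. Multipliers for Sublinear Functions

A function $\varphi:V\to\mathbb R$ on a real vector space is *sublinear* if $\varphi(u+v)\le\varphi(u)+\varphi(v)$ and $\varphi(\alpha v)=\alpha\varphi(v)$ for all $u,v\in V$ and $\alpha\ge0$. Norms, linear functions and their sums are sublinear.

**Proposition 1.** *Let $\varphi$ be sublinear and $g_1,\dots,g_k$ linear on $V$. If $\varphi(v)\ge0$ whenever all $g_i(v)\ge0$, then $\varphi\ge\sum_i\lambda_ig_i$ on $V$ for some $\lambda_1,\dots,\lambda_k\ge0$.*

This statement is classical (cf. Rockafellar 1970, Theorem 28.2). It carries the difficulty of the duality theorem, so we prove it in full. In the notation of BD it takes the following form.

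**Proposition 2.** *Let $\varphi$ be sublinear on $V$ and $T:V\to\mathbb R^{m+1}$ linear. If $\varphi(v)\ge0$ whenever $Mx+Tv\ge0$ for some $x\ge0$, then some $\lambda\in\Pi$ satisfies $\varphi(v)\ge\lambda^\top Tv$ for all $v\in V$.*

### 2.3. The Duality Between Separation and Projection

The projection problem, in the variables $(y,x,\eta)$, is

$$\begin{aligned}[\text{Primal SSP}]\quad\min\quad&\|(y-\hat y,\ \eta-\hat\eta)\|_q\\ \text{s.t.}\quad&\eta\ge c^\top x+f^\top y\\&Ax\ge b-By\\&x\ge0,\ \eta\ge\hat\eta.\end{aligned}$$

**Theorem 1 (Hosseini and Turner).** *Let $\mathcal E\neq\emptyset$, and let $\delta$ be the $\ell_q$-distance from $\hat z$ to $\mathcal E$. Then NSP and Primal SSP both attain the optimal value $\delta$. So does SSP, provided that $\hat z$ is not an interior point of $\mathcal E$.*

The idea is to apply Proposition 2 to the function $\|w\|_q-\delta t$, where $w$ stands for $z-\hat z$ and $t$ is a homogenizing variable. This gives a certificate $\lambda^*\in\Pi$ with

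$$\|w\|_q-\delta t\ \ge\ \lambda^{*\top}(Nw-ts)\qquad\text{for all }(w,t)\in\mathbb R^{n+1}\times\mathbb R.\tag{1}$$

At $t=0$, inequality (1) says that the cut is normalized. At $w=0$, it says that the violation is $\delta$. The optimal solutions of the two problems are related as follows (cf. Hosseini and Turner 2021, Section 2.3).

**Corollary 1.** *The cut given by any optimal solution of NSP is tight at every $\ell_q$-projection of $\hat z$ onto $\mathcal E$.*

**Remark 1.** The two provisos in Theorem 1 are implicit in the original statement. At an interior point of $\mathcal E$ every cut has negative depth, so SSP cannot attain $\delta=0$. An optimal master solution is never such a point, since its $\eta$ could be lowered. If $\mathcal E=\emptyset$, Step 2 of the proof works with any number $\delta\ge0$. Hence NSP is unbounded and Primal SSP is infeasible, and both values are $+\infty$.

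**Remark 2.** Primal SSP is the Lagrangian dual of NSP. To see this, write NSP over $\lambda\ge0$ and $\|a\|_p\le1$, and price the constraints $M^\top\lambda\le0$ and $N^\top\lambda=a$ with $x\ge0$ and $w$. The supremum of $\lambda^\top(s-Mx-Nw)+a^\top w$ is $\|w\|_q$ if $Mx+Nw\ge s$, and $+\infty$ otherwise. With $z=\hat z+w$, minimizing it is Primal SSP without the bound $\eta\ge\hat\eta$. Step 3 of the proof shows that this bound does not change the value.

## 3. Comparison of Proof Techniques

**The Lagrangian proof.** Hosseini and Turner first reduce SSP to NSP. For $p\in\{1,\infty\}$, they reformulate NSP as an LP and invoke LP duality. For $1<p<\infty$, they introduce six groups of multipliers, differentiate the Lagrangian and solve the stationarity equations, relying on strong duality for the equality of the optimal values. Our proof has no cases in $p$ and no such computation, and it proves the equality of the values.

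**The two-stage proof.** Here one separates $\mathcal E$ from the open ball of radius $\delta$ around $\hat z$, and then applies LP duality to the resulting valid inequality. This is brief only when both theorems are granted. Written out, it needs a proof of the separation theorem, a proof of the Farkas lemma (see Bartl 2012 or Kager 2022 for short ones), and the argument that connects them.

Our proof removes the separation stage without lengthening the Farkas stage. The inductive proof of the Farkas lemma obtains its last multiplier from the fact that a linear function vanishing on the kernel of $g_k$ is a multiple of $g_k$. Helly's step gives the corresponding fact for sublinear functions: one that is nonnegative on the kernel of $g_k$ dominates a multiple of $g_k$. After this substitution, the same induction handles the norm as well.

**What any proof must contain.** Take $B=0$ and $f=0$, suppose that $Q=\inf\{c^\top x:Ax\ge b,\ x\ge0\}$ is finite, and let $\hat\eta<Q$. Then $\delta=Q-\hat\eta$ and $\|N^\top\lambda\|_p=\pi_0$. An optimal solution of SSP, scaled so that $\pi_0=1$, satisfies $\pi\ge0$, $A^\top\pi\le c$ and $\pi^\top b=Q$. Thus Theorem 1 contains LP strong duality, and every proof from first principles must establish at least that much. Ours obtains the whole theorem from a single induction of the kind used for this special case.

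## 4. Conclusions

We proved the duality between $\ell_p$-deepest Benders cuts and $\ell_q$-projections, with attainment on both sides, from one induction on the constraints. The theorem is due to Hosseini and Turner, and the two ingredients of the induction are known. Our contribution is to combine them so that a deepest cut can be read off from the single inequality (1).

## Appendix A. Proofs of Statements

Each statement is repeated before its proof.

### A.1. Proof of Proposition 1

**Proposition 1.** *Let $\varphi$ be sublinear and $g_1,\dots,g_k$ linear on $V$. If $\varphi(v)\ge0$ whenever all $g_i(v)\ge0$, then $\varphi\ge\sum_i\lambda_ig_i$ on $V$ for some $\lambda_1,\dots,\lambda_k\ge0$.*

*Proof.* We use induction on $k$, for all spaces $V$ at once. The case $k=0$ is trivial. If the hypothesis still holds without $g_k$, take $\lambda_k=0$ and use induction. Otherwise, some $a\in V$ has $\varphi(a)<0$ and $g_i(a)\ge0$ for all $i<k$. Then $g_k(a)<0$, and we scale $a$ so that $g_k(a)=-1$.

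Induction on the space $\ker g_k$ gives $\lambda_1,\dots,\lambda_{k-1}\ge0$ such that the sublinear function $\psi=\varphi-\sum_{i<k}\lambda_ig_i$ is nonnegative on $\ker g_k$. Define

$$\lambda_k=\inf\{\psi(u):\ g_k(u)=1\}\ \le\ \psi(-a).$$

If $g_k(u)=1$ and $g_k(v)=-1$, then $\psi(u)+\psi(v)\ge\psi(u+v)\ge0$. Hence $\lambda_k\ge-\psi(v)$ whenever $g_k(v)=-1$. In particular, $\lambda_k\ge-\psi(a)\ge-\varphi(a)>0$. We now have $\psi\ge\lambda_kg_k$ wherever $g_k$ equals $0$, $1$ or $-1$, and by positive scaling, everywhere. $\square$

### A.2. Proof of Proposition 2

**Proposition 2.** *Let $\varphi$ be sublinear on $V$ and $T:V\to\mathbb R^{m+1}$ linear. If $\varphi(v)\ge0$ whenever $Mx+Tv\ge0$ for some $x\ge0$, then some $\lambda\in\Pi$ satisfies $\varphi(v)\ge\lambda^\top Tv$ for all $v\in V$.*

*Proof.* Proposition 1 on $\mathbb R^{n'}\times V$ gives $\lambda,\mu\ge0$ with $\varphi(v)\ge\lambda^\top(Mx+Tv)+\mu^\top x$ for all $(x,v)$. Setting $v=0$ gives $M^\top\lambda=-\mu\le0$, so $\lambda\in\Pi$. Setting $x=0$ gives the inequality. $\square$

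### A.3. Proof of Theorem 1

**Theorem 1.** *Let $\mathcal E\neq\emptyset$, and let $\delta$ be the $\ell_q$-distance from $\hat z$ to $\mathcal E$. Then NSP and Primal SSP both attain the optimal value $\delta$. So does SSP, provided that $\hat z$ is not an interior point of $\mathcal E$.*

*Proof.* Substituting $w=z-\hat z$, we have

$$\delta=\inf\{\|w\|_q:\ Mx+Nw\ge s,\ x\ge0\}.\tag{2}$$

**Step 1 (Upper bound).** For $\lambda\in\Pi$ and $(x,w)$ feasible in (2),

$$\lambda^\top s\le\lambda^\top(Mx+Nw)\le\lambda^\top Nw\le\|N^\top\lambda\|_p\,\|w\|_q.\tag{3}$$

Hence $\lambda^\top s\le\delta\|N^\top\lambda\|_p$, so the values of NSP and SSP are at most $\delta$.

**Step 2 (Deepest cut).** If $Mx+Nw-ts\ge0$ and $x\ge0$, then $\|w\|_q-\delta t\ge0$. This is trivial for $t\le0$, and for $t>0$ it follows from (2) after dividing by $t$. Proposition 2 therefore gives $\lambda^*\in\Pi$ with

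$$\|w\|_q-\delta t\ge\lambda^{*\top}(Nw-ts)\qquad\text{for all }(w,t).$$

Taking $t=0$ yields $\|N^\top\lambda^*\|_p\le1$. Taking $w=0$ and $t=\pm1$ yields $\lambda^{*\top}s=\delta$. Thus NSP attains the value $\delta$. If $\delta>0$, Step 1 forces $\|N^\top\lambda^*\|_p=1$, so SSP attains $\delta$ as well.

**Step 3 (Projection).** We first check that $\mathcal E$ is closed. If $z_0\notin\mathcal E$, then $Mx-t(r-Nz_0)\ge0$ and $x\ge0$ imply $-t\ge0$. Proposition 2 with $\varphi(t)=-t$ gives $\lambda\in\Pi$ with $\lambda^\top(r-Nz_0)=1$. The points violating this cut form an open set that contains $z_0$ and misses $\mathcal E$.

Hence some $(y,\eta)\in\mathcal E$ is at distance $\delta$ from $\hat z$. Replacing $\eta$ by $\max\{\eta,\hat\eta\}$ keeps the point in $\mathcal E$ and does not increase its distance, so Primal SSP attains $\delta$. Closedness also gives $\delta>0$ for $\hat z\notin\mathcal E$, so Step 2 covers SSP at all such points.

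**Step 4 (SSP at a boundary point).** It remains to find a cut of depth $\delta=0$ when $\hat z$ lies on the boundary of $\mathcal E$. Choose $\hat x\ge0$ with $M\hat x\ge s$. Some signed coordinate vector $e$ satisfies $\hat z+\alpha e\notin\mathcal E$ for all $\alpha>0$, since otherwise convexity would make $\hat z$ an interior point.

Suppose that $Mx+\alpha Ne-ts\ge0$ and $x\ge0$. Adding $\kappa(M\hat x-s)\ge0$ with $\kappa>|t|$ and dividing by $t+\kappa$ shows that $\hat z+\frac{\alpha}{t+\kappa}e\in\mathcal E$. Hence $-\alpha\ge0$. Proposition 2 gives $\lambda\in\Pi$ with $-\alpha\ge\lambda^\top(\alpha Ne-ts)$ for all $(\alpha,t)$. This means $\lambda^\top Ne=-1$ and $\lambda^\top s=0$, so $N^\top\lambda\ne0$ and the cut has depth $0$. $\square$

### A.4. Proof of Corollary 1

**Corollary 1.** *The cut given by any optimal solution of NSP is tight at every $\ell_q$-projection of $\hat z$ onto $\mathcal E$.*

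*Proof.* Let $\lambda$ be optimal for NSP and let $\tilde z=\hat z+w$ be a projection. The left end of (3) equals $\delta$ and the right end is at most $\delta$, so equality holds throughout. Therefore $\lambda^\top(r-N\tilde z)=\lambda^\top s-\lambda^\top Nw=0$. $\square$
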